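# Robustness of Homogeneous Linear Time-Invariant Consensus Protocols: Three Memories Suffice on Every Graph, and Two Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a noisy consensus network without memory, the variance per agent can grow with the size of the graph. This paper determines how much of that growth memory can remove. We consider all linear time-invariant protocols in which the agents of a connected weighted undirected graph apply common real gains to the current step and to $k$ past steps of bounded depth. For each fixed $k$, the optimal $H_2$ performance metric is found on every graph and for every depth bound, up to factors that depend only on $k$. With unlimited depth, a Laplacian mode with $\kappa=\lambda_n/\lambda_i$ costs $\kappa$, $\sqrt\kappa$, $1+\ln\kappa$ and $1$, up to constants, for $k=0,1,2,3$. Three memories therefore keep the variance per agent bounded over all graphs, and two do not. With three memories of unlimited depth, the supremum over graphs of the optimal mean variance per mode is exactly $3\Gamma(1/3)^6/(2^{8/3}\pi^4)=1.7928\ldots$. Equal weights at geometrically spaced depths approach this value. The guarantee extends to fixed directed networks and, under symmetric noise, to odd contracting couplings that may switch in time. We also bound the trade-off between the number of memories and their depth.

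## I. Introduction

Local averaging brings a network to agreement, but it removes slowly varying disagreement only slowly, so persistent noise accumulates. The steady-state mean-square disagreement, or $H_2$ performance metric, is governed by the Kirchhoff index of the graph [2], [3]. Its value per agent grows linearly with the size of a ring and logarithmically with the size of a planar lattice. Bamieh et al. [4] showed that these laws persist under spatially invariant local static feedback with bounded effort. Tegling et al. [5] studied dynamic feedback under relative measurements, and Tegling and Sandberg [6] obtained better scalings for second-order agents with absolute measurements.

Memory has mainly been studied as a means of acceleration [7]–[10]. For the worst-case convergence rate over an interval of eigenvalues, one past step of an agent's own state is enough [8], [9]. For methods with one past step, Mohammadi et al. [11] quantified the noise amplification that accompanies acceleration.

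The closest work is that of Wang, Liu, Xiao, Duan and Zheng [1], who used memory to improve robustness. Their agents mix the present local average with a single past one of tunable depth. For equal weights, they proved that memory never worsens the $H_2$ metric, and they located the best depth in two ranges of the coupling gain. Their motivation was the hierarchical temporal structure of biological memory. This raises a question beyond their protocol: *can a few memories stop the accumulation of noise on every network, and if so, how many are needed and how deep must they be?*

We answer this question for linear time-invariant protocols with gains and depths common to all agents. The gains may have either sign. The contributions are the following.

1) For every fixed number $k$ of memories, every depth bound and every connected weighted undirected graph, we determine the optimal metric up to factors depending only on $k$ (Theorem 1). A bound per agent that is uniform over graphs is possible exactly when $k\ge3$.

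2) We find exact asymptotic optima, under a spectral convergence assumption, on graph sequences for which $k$ memories are just enough (Theorem 2). For three memories, the worst case over all graphs is a multiple of Watson's lattice integral (Theorem 3).

3) We bound the optimum uniformly in $k\ge3$, with exponents of matching order when the Laplacian spectrum is spread out (Theorem 4). We also extend the three-memory guarantee to fixed directed networks and to a class of switching nonlinear couplings (Theorem 5).

The construction draws on two earlier ideas. Hierarchically long delays behave like additional spatial dimensions [12]. Noisy averaging on a lattice has bounded fluctuations exactly in dimension three or more, as in Hammersley's harnesses [13] and in Gaussian broadcasting on grids [14]. These analogies give no lower bound for signed gains or for depths with arithmetic relations. Our lower bounds cover both.

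Section II collects the tools, and Section III states the problem. Section IV contains the main results, Section V discusses them, and Section VI concludes.

**Notations:** The imaginary unit is $\mathbf j$. The unit circle $\mathbb T$ is parametrized by $z=e^{\mathbf j\upsilon}$, $\upsilon\in[-\pi,\pi)$, and $\mu$ is its uniform probability measure. For a polynomial $P$, $\|P\|_1$ is the sum of the absolute values of its coefficients. We write $x_+=\max\{x,0\}$, $\ln^+x=(\ln x)_+$ and $\Psi=I_n-\frac1n\mathbf 1_n\mathbf 1_n^\top$. Positive constants $c,C$ may change from line to line. They are absolute unless a subscript shows their dependence.

## II. Preliminaries

Let $\mathcal G$ be a connected undirected graph on $n\ge2$ vertices with weights $a_{ij}\ge0$. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. Put $\kappa_i=\lambda_n/\lambda_i$ for $i\ge2$, and define

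$$g_0(\kappa)=\kappa,\qquad g_1(\kappa)=\sqrt\kappa,\qquad g_2(\kappa)=1+\ln\kappa,\qquad g_k(\kappa)=1\quad(k\ge3),$$

$$R_k=R_k(\mathcal G)=\frac1{n-1}\sum_{i=2}^n g_k(\kappa_i)\ \ge1.$$

Thus $R_0$ is a normalized Kirchhoff index.

**Definition 1.** A real polynomial $P$ with $P(0)=1$ is *stable* if it has no zero in $|z|\le1$. Its *variance* is $V(P)=\int|P|^{-2}d\mu$. The set of stable polynomials with at most $k+1$ nonconstant monomials is denoted by $\mathcal P_k$.

A stable polynomial satisfies $P(1)>0$, $\int\ln|P|\,d\mu=0$ and $V(P)\ge1$.

Let $Z_0,\dots,Z_k$ be independent and uniform on $\mathbb T$, and let $S_k=\frac1{k+1}\sum_lZ_l$. If a random variable $S$ has a rotation-invariant law and $|S|\le1$, averaging over its phase gives

$$\mathbb E|1-S|^{-2}=\mathbb E\frac1{1-|S|^2}=\sum_{N\ge0}\mathbb E|S|^{2N}.\tag{1}$$

Define

$$U_k(\phi)=\mathbb E|1-\phi S_k|^{-2}=\sum_{N\ge0}\phi^{2N}\,\mathbb E|S_k|^{2N}.$$

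This function is even, convex and continuous from $[-1,1]$ to $[1,\infty]$. In particular, $U_1(\phi)=(1-\phi^2)^{-1/2}$.

**Definition 2.** A sequence of vectors $d^{(\nu)}$ of $k+1$ positive integers is *asymptotically independent* if, for each nonzero $v\in\mathbb Z^{k+1}$, we have $v^\top d^{(\nu)}\ne0$ for all large $\nu$.

For such a sequence and $z\sim\mu$, the vector $(z^{d^{(\nu)}_l})_l$ converges in law to $(Z_l)_l$, because every nontrivial character eventually has mean zero. The vectors $(1,b,\dots,b^k)$ with $b\to\infty$ are an example. For integers $k\ge1$ and $b\ge2$, put

$$p_{k,b}(z)=\frac1{k+1}\sum_{l=0}^kz^{b^l}.$$

Then $p_{k,b}$ converges in law to $S_k$, and hence

$$\lim_{b\to\infty}V(1-\phi\,p_{k,b})=U_k(\phi),\qquad|\phi|<1.\tag{2}$$

The next five lemmas are proved in Appendices A–E. Coefficient bounds of the type in Lemma 1 are known [15].

**Lemma 1.** Every $P\in\mathcal P_k$ satisfies

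$$\max_{\mathbb T}|P|\le2^{k+1},\qquad\|P\|_1\le2^{k+1}\sqrt{k+2},\qquad\int|P|^{-1/(2k+2)}d\mu\le\sqrt2.$$

**Lemma 2.**

1) If $P$ is stable and has degree at most $D\ge1$, then $V(P)\ge\big(5D\,P(1)\|P\|_1\big)^{-1}$.

2) For each matrix $B\in\mathbb Z^{(k+1)\times(r+1)}$ there is $c_B>0$ with the following property. Let $P=1-\sum_{l=0}^kc_lz^{d_l}$ be stable, with distinct positive exponents forming a vector $d\in B\mathbb Z^{r+1}$. If $\kappa\ge1$ and $P(1)\le2^{k+1}/\kappa$, then $V(P)\ge c_B\,g_r(\kappa)$.

**Lemma 3.** Let $\kappa\ge1$, $P=1-(1-1/\kappa)p_{k,b}$ and $\mathcal A=\{|\upsilon|\le b^{-k}\}$. Then

$$\int_{\mathcal A}|P|^{-2}d\mu\le C_k\frac{\kappa}{b^k},\qquad\int_{\mathbb T\setminus\mathcal A}|P|^{-2}d\mu\le C_k\,g_k(\kappa).\tag{3}$$

If $k=3$, then for every $\eta>0$,

$$\int_{\mathbb T\setminus\mathcal A}\big(|P|^{-2}-\eta^{-2}\big)_+d\mu\le C\sqrt\eta.\tag{4}$$

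**Lemma 4.** Let $P_\nu=1-\sum_{l=0}^kc^{(\nu)}_lz^{d^{(\nu)}_l}$ be stable polynomials with asymptotically independent exponents, and suppose that $P_\nu(1)\to1-\phi$. Then $|\phi|\le1$ and $\liminf_\nu V(P_\nu)\ge U_k(\phi)$.

**Lemma 5.** If $k\ge1$ and $P\in\mathcal P_k$, then $\ln\|P\|_1\le C\sqrt{k\ln(2V(P))}$.

## III. Problem Statement

As in [1], the agents obey

$$x_i(t+1)=u_i(t)+\omega_i(t),$$

where $\omega(t)$ is white noise with zero mean and identity covariance. A *protocol with $k$ memories* has the form

$$u_i(t)=\sum_{l=0}^k\Big(\alpha_l\,x_i(t-\theta_l)+\beta_l\sum_ja_{ij}\big[x_j(t-\theta_l)-x_i(t-\theta_l)\big]\Big).\tag{5}$$

The depths are integers $0=\theta_0<\theta_1<\dots<\theta_k\le\hat\theta$. The gains are arbitrary real numbers, possibly zero, subject to $\sum_l\alpha_l=1$. This condition makes every consensus state an equilibrium. Gains and depths may be tuned with full knowledge of $\mathcal G$.

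The protocol *achieves consensus* if, without noise, the error $\epsilon(t)=\Psi x(t)$ tends to zero from every initial history. In that case, let

$$\rho=\lim_{t\to\infty}\mathbb E\|\epsilon(t)\|^2,\qquad J=\frac{\rho}{n-1}.$$

Here $\rho$ is the $H_2$ performance metric, and $J$ is the mean variance per disagreement mode. Our aim is to determine

$$J^*_{k,\hat\theta}(\mathcal G)=\inf\{J:\ \text{protocol (5) achieves consensus}\},\qquad k\le\hat\theta\le\infty.$$

One member of the class plays a special role. Let $\varphi(t)=(I_n-\beta L)x(t)$ be the vector of local averages. The *hierarchical protocol* with base $b\ge2$ is

$$u(t)=\frac1{k+1}\sum_{l=0}^k\varphi(t+1-b^l).\tag{6}$$

Its depths are $0,b-1,\dots,b^k-1$, and it needs one exchange with neighbors per step. For $k=1$ it is the balanced protocol of [1].

## IV. Main Results

We first reduce the network to a family of sparse polynomials. We then determine the order of the optimal metric and its exact constants, and finish with two extensions.

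### A. Consensus Analysis

Associate with (5) the polynomials

$$P_\lambda(z)=1-\sum_{l=0}^k(\alpha_l-\lambda\beta_l)z^{d_l},\qquad d_l=\theta_l+1.$$

**Lemma 6.** Protocol (5) achieves consensus if and only if $P_{\lambda_i}$ is stable for all $i\ge2$. In that case,

$$\rho=\sum_{i=2}^nV(P_{\lambda_i}),\qquad P_{\lambda_i}(1)=\frac{P_{\lambda_n}(1)}{\kappa_i}\le\frac{2^{k+1}}{\kappa_i}.\tag{7}$$

Protocol (6) achieves consensus for every base whenever $0<\beta<2/\lambda_n$.

*Proof.* In an orthonormal eigenbasis of $L$, the $i$-th coordinate satisfies $P_{\lambda_i}(z)\tilde x_i(t+1)=\tilde\omega_i(t)$, where $z$ is the backward shift. The error consists of the coordinates $i\ge2$. This gives the stability criterion, and Parseval's identity gives the formula for $\rho$. The rest of (7) follows from $P_\lambda(1)=\lambda\sum_l\beta_l$ and Lemma 1.

For (6) we have $P_\lambda=1-(1-\beta\lambda)p_{k,b}$, and $|p_{k,b}|\le1$ on the closed unit disk. ∎

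### B. Robustness Analysis

**Theorem 1.** For every $k\ge0$ there are $c_k,C_k>0$ such that, for every connected weighted undirected graph and every $k\le\hat\theta\le\infty$,

$$c_k\Big(R_k+\frac{R_0}{\hat\theta+1}\Big)\le J^*_{k,\hat\theta}\le C_k\Big(R_k+\frac{R_0}{\hat\theta+1}\Big).$$

If $k\ge1$ and $\hat\theta+1\ge2^k$, the upper bound is achieved by (6) with $\beta=1/\lambda_n$.

*Proof.* Take any protocol that achieves consensus. By (7) and Lemma 2.2) with $B=I_{k+1}$,

$$V(P_{\lambda_i})\ge c_k\,g_k(\kappa_i).$$

By (7), Lemma 1 and Lemma 2.1),

$$V(P_{\lambda_i})\ge c_k\,\kappa_i/(\hat\theta+1).$$

Adding these inequalities and averaging over $i$ proves the lower bound.

The memoryless protocol with $\beta=1/\lambda_n$ has modal variances $[1-(1-1/\kappa_i)^2]^{-1}\le\kappa_i$. Hence $J\le R_0$, which proves the upper bound if $k=0$ or $\hat\theta+1<2^k$.

In the other cases, use (6) with $\beta=1/\lambda_n$. By (3),

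$$J\le C_k(R_k+R_0/b^k).$$

For finite $\hat\theta$, take $b=\lfloor(\hat\theta+1)^{1/k}\rfloor$, so that $b^k\ge2^{-k}(\hat\theta+1)$. For $\hat\theta=\infty$, take any base with $b^k\ge R_0$. ∎

Thus a fixed number $k$ of memories keeps $J$ bounded on a family of graphs exactly when both $R_k$ and $R_0/(\hat\theta+1)$ are bounded. The next theorem concerns families on which $k$ memories are enough but $k-1$ are not. It shows that no choice of signed gains or depths then improves asymptotically on (6).

Let $\sigma_{\mathcal G}$ be the empirical distribution of $\lambda_2/\lambda_n,\dots,\lambda_n/\lambda_n$.

**Theorem 2.** Let $k\in\{1,2,3\}$. Suppose that a sequence of connected weighted undirected graphs $\mathcal G_\nu$ satisfies the following conditions:

1) $\sigma_{\mathcal G_\nu}$ converges weakly to a measure $\sigma$ on $[0,1]$;

2) $g_k(1/s)$ is uniformly integrable under the measures $\sigma_{\mathcal G_\nu}$, which is automatic for $k=3$;

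3) $R_{k-1}(\mathcal G_\nu)\to\infty$.

Then

$$\lim_{\nu\to\infty}J^*_{k,\infty}(\mathcal G_\nu)=\inf_{0<\gamma<2}\int U_k(1-\gamma s)\,d\sigma(s),$$

and this value is approached by hierarchical protocols.

*Proof.* Denote the integral by $f(\gamma)$ for $\gamma\in[0,2]$. By the Skorokhod representation theorem, choose $s_\nu\sim\sigma_{\mathcal G_\nu}$ and $s\sim\sigma$ with $s_\nu\to s$ almost surely.

**Upper bound.** Fix $\gamma\in(0,2)$, use (6) with $\beta=\gamma/\lambda_n$, and let $b\to\infty$. By (2),

$$J^*_{k,\infty}(\mathcal G_\nu)\le\mathbb E\,U_k(1-\gamma s_\nu).$$

Relations (2) and (3) imply $U_k(1-1/\kappa)\le C_kg_k(\kappa)$. Since $U_k$ is even and $1-|1-\gamma s_\nu|\ge\min\{\gamma,2-\gamma\}s_\nu$, we obtain $U_k(1-\gamma s_\nu)\le C_{k,\gamma}\,g_k(1/s_\nu)$. By condition 2), the expectations converge to $f(\gamma)<\infty$.

**Independence of the depths.** Choose for each $\nu$ a protocol whose metric $J_\nu$ is within $1/\nu$ of the optimum. The sequence $J_\nu$ is bounded. Let $d^{(\nu)}$ be the exponent vectors of these protocols.

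Suppose that $v^\top d^{(\nu)}=0$ for some nonzero $v\in\mathbb Z^{k+1}$ and infinitely many $\nu$. The integer vectors orthogonal to $v$ form a lattice of rank $k$, which equals $B\mathbb Z^k$ for a fixed integer matrix $B$. By (7) and Lemma 2.2) with $r=k-1$, we have $J_\nu\ge c_BR_{k-1}(\mathcal G_\nu)$ for those $\nu$. This contradicts condition 3). The exponents are therefore asymptotically independent.

**Lower bound.** Pass to a subsequence along which $J_\nu$ tends to its lower limit and the bounded numbers $\gamma_\nu=P_{\lambda_n}(1)$ converge to some $\gamma$. Lemma 4, applied to the top mode, gives $\gamma\in[0,2]$.

The polynomial of the mode $\lambda=s_\nu\lambda_n$ takes the value $\gamma_\nu s_\nu\to\gamma s$ at $z=1$. By Lemma 4, the lower limit of its variance is almost surely at least $U_k(1-\gamma s)$. Fatou's lemma gives $\liminf J_\nu\ge f(\gamma)$. Finally, $f$ is convex and finite on $(0,2)$, so its values at $0$ and $2$ are not below its infimum over $(0,2)$. ∎

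We can now determine exactly what three memories achieve. Put

$$\mathsf w=\frac{3\,\Gamma(1/3)^6}{2^{8/3}\pi^4}=1.7928\ldots$$

**Theorem 3.**

1) For every $\delta>0$ there is $C_\delta$ with the following property. On every connected weighted undirected graph, protocol (6) with $k=3$, $\beta=1/\lambda_n$ and $b^3\ge C_\delta R_0$ satisfies $\rho\le(\mathsf w+\delta)(n-1)$.

2) Over all connected weighted undirected graphs,

$$\sup_{\mathcal G}J^*_{2,\infty}(\mathcal G)=\infty,\qquad\sup_{\mathcal G}J^*_{3,\infty}(\mathcal G)=\mathsf w.$$

Both suprema are approached by unweighted stars.

*Proof.* We first show that $U_3(1)=\mathsf w$. To compute the law of $|S_3|$, we may take $Z_0=1$ and

$$(Z_1,Z_2,Z_3)=\big(e^{\mathbf j(y_2+y_3)},e^{\mathbf j(y_1+y_3)},e^{\mathbf j(y_1+y_2)}\big)$$

with independent uniform angles $y_1,y_2,y_3$. Indeed, a surjective endomorphism of the torus preserves the uniform measure. Then $|S_3|^2=\frac14\big(1+\sum_{i<j}\cos y_i\cos y_j\big)$, and (1) gives

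$$U_3(1)=\frac4{\pi^3}\int_{[0,\pi]^3}\frac{dy}{3-\cos y_1\cos y_2-\cos y_2\cos y_3-\cos y_3\cos y_1}.$$

Watson [16] showed that $\pi^{-3}$ times the last integral equals $3\Gamma(1/3)^6/(2^{14/3}\pi^4)$. Hence $U_3(1)=\mathsf w$.

**Proof of 1).** Let $\kappa\ge1$, $\phi=1-1/\kappa$ and $P=1-\phi p_{3,b}$. By (3) and (4),

$$V(P)\le\int\min\{|P|^{-2},\eta^{-2}\}\,d\mu+C\sqrt\eta+C\kappa/b^3.$$

Fix $\eta$ with $C\sqrt\eta\le\delta/4$. As $b\to\infty$, the integral converges to $\mathbb E\min\{|1-\phi S_3|^{-2},\eta^{-2}\}\le\mathsf w$. The convergence is uniform in $\phi\in[0,1]$, since the integrand is Lipschitz in $\phi$ with a constant depending only on $\eta$. Thus there is $b_\delta$ such that

$$V\big(1-(1-1/\kappa)p_{3,b}\big)\le\mathsf w+\delta/2+C\kappa/b^3\qquad(b\ge b_\delta,\ \kappa\ge1).\tag{8}$$

Average over $\kappa=\kappa_i$ and take $C_\delta=\max\{b_\delta^3,2C/\delta\}$.

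**Proof of 2).** Statement 1) gives $J^*_{3,\infty}\le\mathsf w$ on every graph. The star on $n$ vertices has the eigenvalue $1$ with multiplicity $n-2$ and the simple eigenvalue $n$. Hence $R_2\to\infty$, and Theorem 1 gives $J^*_{2,\infty}\to\infty$. Moreover, $\sigma_{\mathcal G}$ converges to the point mass at $0$. Theorem 2 gives $J^*_{3,\infty}\to U_3(1)=\mathsf w$. ∎

### C. Number of Memories versus Depth

For fixed $k$, a bounded metric requires a depth of order $R_0$. A growing number of memories can replace part of this depth. To state the trade-off, define

$$\ell=\ln\Big(e+\frac{R_0}{\hat\theta}\Big),\qquad\chi=\frac1{(n-1)^2}\sum_{i,j=2}^n\frac{|\lambda_i-\lambda_j|}{\lambda_n}\in[0,1].$$

**Theorem 4.** There are absolute constants $c,C>0$ such that, for every connected weighted undirected graph and all $3\le k\le\hat\theta<\infty$,

$$\frac\chi4\exp\Big(\frac{c\,\ell^2}{k+\ell}\Big)\le J^*_{k,\hat\theta}\le C\exp\Big(\frac{C\ell^2}{k+\ell}\Big).$$

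*Proof.* **Lower bound.** Assume $\chi>0$, and take a protocol that achieves consensus. Write $V_i=V(P_{\lambda_i})$, $s_i=\lambda_i/\lambda_n$, $X=J/\chi\ge1$ and $y=\ln(4X)$.

Summing over all pairs shows that some pair satisfies $V_i+V_j\le2X|s_i-s_j|$. For this pair, $V_i,V_j\le2X$ and $|s_i-s_j|\ge1/X$. Apply Lemma 5 to these two modes. Since $P_\lambda$ is affine in $\lambda$, Lagrange's formula gives

$$\|P_\lambda\|_1\le M:=2Xe^{C\sqrt{ky}}\qquad(0\le\lambda\le\lambda_n).$$

In particular, $P_\lambda(1)\le M\lambda/\lambda_n$. Applying Lemma 2.1) to every mode gives $X\ge J\ge R_0/(10\hat\theta M^2)$. Hence $\ell\le3y+2C\sqrt{ky}$, and so

$$y\ge c\min\{\ell,\ell^2/k\}\ge c\,\ell^2/(k+\ell).$$

**Upper bound.** If $k<32\ell$, Theorem 1 with three memories gives $J^*_{k,\hat\theta}\le Ce^\ell$. This suffices, because $\ell\le33\ell^2/(k+\ell)$.

If $k\ge32\ell$, we combine (6) with a noise-shaping filter, a device familiar from sigma-delta modulation [17]. Put

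$$m=\lfloor k/16\rfloor,\qquad h=\ell/m,\qquad b=\lfloor(\hat\theta/2)^{1/3}\rfloor.$$

Then $m\ge k/32\ge\ell\ge1$, $b\ge2$ and $b^3\ge\hat\theta/16\ge m$. Consequently $b^{-3}\le h\le1$.

Let $T_m$ be the Chebyshev polynomial of the first kind, and set

$$Y(\upsilon)=1+T_m\big(\cosh h\,\cos(\upsilon/2)\big)^2.$$

This is a positive even trigonometric polynomial of degree $m$. By the Fejér–Riesz theorem, $Y=A|Q|^2$ for a stable polynomial $Q$ of degree $m$, where $\ln A=\int\ln Y\,d\mu$.

We have $Y\le2e^{2mh}$ everywhere. For $|\upsilon|\ge2h$ we have $Y\le2$, because $\cosh h\cos h\le1$. Hence $A\le2e^{2\ell^2/m}$. For $|\upsilon|\le h$, the inequality $\cosh h\cos(h/2)\ge\cosh(h/2)$ gives $Y\ge e^\ell/4$. Therefore $|Q|^{-2}\le A$ on $\mathbb T$, and $|Q|^{-2}\le4Ae^{-\ell}$ for $|\upsilon|\le b^{-3}$.

Now take

$$P_\lambda=Q\cdot\big(1-(1-\lambda/\lambda_n)p_{3,b}\big).$$

This family is affine in $\lambda$, with $P_\lambda(0)=1$ and $P_0(1)=0$. Its nonzero exponents lie in a fixed set that contains $1$, has at most $5m+4\le k+1$ elements, and has maximum $m+b^3\le\hat\theta$. It therefore comes from a protocol (5), and it is stable for $0<\lambda\le\lambda_n$. By (3),

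$$J\le CA\big(1+e^{-\ell}R_0/b^3\big)\le CA.$$

Since $\ell^2/m\le64\ell^2/(k+\ell)$, the upper bound follows. ∎

On a family with $\chi$ bounded away from zero and $k\ge3$, a bounded metric is thus achievable exactly when $\hat\theta\ge R_0\,e^{-O(\sqrt k)}$. This applies to all large unweighted graphs with degrees at most $\Delta$. For such graphs $\lambda_n\le2\Delta$, and the empirical variance of $\lambda_1,\dots,\lambda_n$ is at least the mean degree. These facts give $\chi\ge\frac1{2\Delta^2}-\frac2n$.

### D. Directed, Switching and Nonlinear Networks

The weights in (6) are positive, so its guarantee survives when the modes do not decouple.

**Theorem 5.** Use protocol (6) with $k=3$ and $\varphi(t)=F_t(x(t))$.

1) Let $F_t(x)=Wx$, where $W$ is row-stochastic, its eigenvalue $1$ is simple, and its other eigenvalues lie in the open unit disk. Then consensus is achieved for every base, and $\lim_{b\to\infty}\rho\le\mathsf w(n-1)$.

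2) Let $F_t:\mathbb R^n\to\mathbb R^n$ be deterministic continuous odd maps such that, for some $\kappa\ge1$ and all $t,x,y$,

$$\|\Psi(F_t(x)-F_t(y))\|\le(1-1/\kappa)\|\Psi(x-y)\|.$$

Assume that the vectors $\omega(t)$ are independent and symmetrically distributed, with identity covariance. If $\delta>0$ and $b^3\ge C_\delta\kappa$, then for every deterministic initial history,

$$\limsup_{t\to\infty}\mathbb E\|\epsilon(t)\|^2\le(\mathsf w+\delta)(n-1).$$

*Proof.* **Proof of 1).** Since $\Psi W=\Psi W\Psi$, the error obeys a closed recursion with transfer matrix $(I_n-p_{3,b}\Psi W)^{-1}\Psi$. The powers $(\Psi W)^N=\Psi W^N$, $N\ge1$, tend to zero. The recursion is therefore stable, because $|p_{3,b}|\le1$ on the closed disk. Convergence in law and rotation invariance give

$$\lim_{b\to\infty}\rho=\mathbb E\big\|(I_n-S_3\Psi W)^{-1}\Psi\big\|_F^2=\sum_{N\ge0}\mathbb E|S_3|^{2N}\,\|\Psi W^N\|_F^2.$$

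Every row-stochastic matrix $M$ satisfies $\|\Psi M\|_F^2=\|M\|_F^2-\frac1n\|\mathbf 1_n^\top M\|^2\le n-1$. The sum is thus at most $U_3(1)(n-1)$.

**Proof of 2).** Let $\phi=1-1/\kappa$ and $(1-\phi p_{3,b})^{-1}=\sum_Nh_Nz^N$. For two solutions driven by noises $\omega$ and $\omega'$, the distance $D(t)=\|\epsilon(t)-\epsilon'(t)\|$ satisfies

$$D(t+1)\le\frac\phi4\sum_{l=0}^3D(t+1-b^l)+\|\Psi(\omega(t)-\omega'(t))\|.$$

The coefficients are nonnegative, so $D$ is bounded by the solution of the corresponding equality. In particular, the effect of the initial history is bounded by a deterministic sequence tending to zero, and we may take the history to be zero. Then $\epsilon(t)$ is an odd function of the noise, so $\mathbb E\epsilon(t)=0$.

Replacing $\omega(s)$ by an independent copy $\omega'(s)$ changes $\epsilon(t)$ by at most $h_{t-1-s}\|\Psi(\omega(s)-\omega'(s))\|$. The Efron–Stein inequality [18] bounds the variance of a function of independent variables by half the sum of the mean squared changes under such replacements. Applied to each coordinate, it gives

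$$\mathbb E\|\epsilon(t)\|^2\le(n-1)\sum_Nh_N^2=(n-1)V(1-\phi p_{3,b}).$$

The claim follows from (8). ∎

Statement 2) covers the coupling $x_i+\beta\sum_ja_{ij}(t)f(x_j-x_i)$ for any odd $f$ with slopes in $[c,1]$, $c>0$. The undirected graphs may follow any prescribed switching sequence with $\lambda_2(t)\ge\underline\lambda>0$ and $0<\beta\lambda_n(t)\le1$. One may then take $\kappa=1/(c\beta\underline\lambda)$.

## V. Discussion

### A. Typical Graph Families

Theorem 1 and the standard spectra of unweighted graphs give the following orders of growth in $n$.

| Graph | $J^*_{0,\infty}$ | $J^*_{1,\infty}$ | $J^*_{2,\infty}$ | $J^*_{3,\infty}$ | Depth for bounded $J$ with $k=3$ |
|---|---|---|---|---|---|
| Complete graph | $1$ | $1$ | $1$ | $1$ | $1$ |
| Square torus | $\ln n$ | $1$ | $1$ | $1$ | $\ln n$ |
| Ring or chain | $n$ | $\ln n$ | $1$ | $1$ | $n$ |
| Star | $n$ | $\sqrt n$ | $\ln n$ | $1$ | $n$ |

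Theorem 2 applies to the square torus with $k=1$ and to the ring with $k=2$. In both cases the mean of $g_k(\kappa_i)^{3/2}$ is bounded, which gives uniform integrability. On large square tori, the balanced protocol of [1] with a remote memory and a suitable coupling gain is therefore asymptotically optimal among all protocols (5) with one memory.

The case $k=2$ has a combinatorial meaning. If an unweighted graph has $\mathsf t\ge1$ spanning trees and maximum degree $\Delta$, the matrix-tree theorem gives

$$R_2=1+\ln\lambda_n-\frac{\ln(n\mathsf t)}{n-1}\le1+\ln(2\Delta).$$

Two memories thus suffice on unweighted graphs of bounded degree.

### B. Saturation in the Depth

By Theorem 1, increasing the depth stops improving the order of the metric once $\hat\theta$ is of order $R_0/R_k$.

For the balanced protocol of [1], with $\phi_i=1-\beta\lambda_i$, relation (2) shows that $\rho\to\sum_i(1-\phi_i^2)^{-1/2}$ as the depth grows. This corrects the limit $\sum_i2/(2-\phi_i^2)$ stated in [1, Sec. V-C], which would make one memory sufficient on every graph. The finite-depth formula of [1] agrees with our value. Its continued fractions converge to $(1+\sqrt{1-\phi_i^2})/\phi_i$ for $\phi_i\ne0$, and substitution gives $(1-\phi_i^2)^{-1/2}$.

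### C. The Cost in Convergence Time

Deep memory slows convergence. Say that a protocol has time constant at most $\tau\ge1$ if no $P_{\lambda_i}$, $i\ge2$, vanishes in $|z|<e^{1/\tau}$. Protocol (6) with $\beta=1/\lambda_n$ has time constant at most $b^k\kappa_2$, compared with $\kappa_2$ without memory.

Some slowdown is unavoidable. For any protocol with time constant at most $\tau$, the factors $F$ in Appendix A have positive real part in $|z|<e^{1/\tau}$. The Schwarz–Pick lemma gives $|F'/F|\le1/\sinh(1/\tau)\le\tau$ on $\mathbb T$. Hence

$$|P_{\lambda_i}(e^{\mathbf j\upsilon})|\le P_{\lambda_i}(1)\,e^{(k+1)\tau|\upsilon|}.$$

Integrating over $|\upsilon|\le1/\tau$ and using (7) yields $\tau\rho\ge c_k\sum_i\kappa_i^2$, an analogue of the trade-off in [11].

For fixed $k$, a bounded $J$ therefore forces $\tau$ to be at least of order $n^3$ on rings and $n^2$ on stars. Protocol (6) with $k=3$ and $b^3$ of order $R_0$ attains both orders.

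### D. Scope of the Model

The number $k$ counts the past steps used in an update. Each agent still needs a buffer as long as the largest depth, and stored values are assumed not to degrade.

An agent also compares its present state with its own past states. This information is unavailable under the purely relative measurements treated in [5], so our results do not conflict with the limitations proved there.

The lower bounds concern class (5). They do not cover agent-dependent or time-varying parameters, nonlinear protocols, or controllers with auxiliary recursive states.

## VI. Conclusion

For linear time-invariant protocols with common gains and a fixed number of memories, we determined the order of the optimal $H_2$ metric on every connected weighted undirected graph and at every depth. Three memories are necessary and sufficient for a variance per agent that is bounded over all graphs. Their worst-case constant is exactly $\mathsf w$, and equal weights at geometric depths approach it.

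For $k\ge4$, relation (2) gives $\sup_{\mathcal G}J^*_{k,\infty}\le U_k(1)$. We have not determined whether signed gains can improve this constant.

## Appendix A: Proof of Lemma 1

Let $P$ be stable of degree $d\ge1$, and write $P=\prod_{i=1}^d(1-r_iz)$ with $|r_i|<1$. The normalized polar derivative $\tilde P=P-zP'/d$ has constant term $1$ and one monomial fewer than $P$. The quotient

$$F=\frac{\tilde P}{P}=\frac1d\sum_{i=1}^d\frac1{1-r_iz}$$

has real part greater than $1/2$ on the closed disk, so $\tilde P$ is stable.

Iterating, and padding with factors equal to $1$, gives $1/P=F_0\cdots F_k$ with $F_l(0)=1$ and $\operatorname{Re}F_l>1/2$. This proves the first bound. The second follows from the Cauchy–Schwarz inequality and Parseval's identity.

For the third, $|F_l|^{1/2}\le\sqrt2\operatorname{Re}(F_l^{1/2})$, so the mean value property gives $\int|F_l|^{1/2}d\mu\le\sqrt2$. Hölder's inequality for the $k+1$ factors completes the proof. ∎

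## Appendix B: Proof of Lemma 2

**Proof of 1).** Put $a=P(1)$ and $A=D\|P\|_1\ge a$. Then $|P(e^{\mathbf j\upsilon})|\le a+A|\upsilon|$, and

$$V(P)\ge\frac1\pi\int_0^\pi\frac{d\upsilon}{(a+A\upsilon)^2}=\frac1{a(a+\pi A)}\ge\frac1{5aA}.$$

**Proof of 2).** We use Dirichlet's pigeonhole argument with cells that are thin in one direction. Write $d=Bq$ with $q\in\mathbb Z^{r+1}$, and define

$$f(y)=1-\sum_{l=0}^kc_le^{\mathbf j(By)_l},\qquad y\in\mathbb R^{r+1}.$$

This function is $2\pi$-periodic in each coordinate, and $P(e^{\mathbf j\upsilon})=f(\upsilon q)$. The vector $\xi=B^\top(c_0,\dots,c_k)^\top$ is real. By Lemma 1 and Taylor's formula, $\|\xi\|_1\le C_B$ and

$$|f(y)|\le P(1)+|\xi^\top y|+C_B\|y\|_\infty^2.\tag{9}$$

Fix an integer $1\le N\le\sqrt\kappa$. Divide $[0,2\pi)^{r+1}$ into $N^{r+1}$ cubes of side $2\pi/N$. On each cube, $\xi^\top y$ ranges over an interval of length at most $2\pi\|\xi\|_1/N$. Cut the cube into at most $N$ cells by dividing this interval into equal parts. Any two points $y,y'$ of one cell then satisfy

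$$\|y-y'\|_\infty\le2\pi/N,\qquad|\xi^\top(y-y')|\le2\pi\|\xi\|_1/N^2.$$

There are at most $N^{r+2}$ cells. For one of them, the set $E$ of all $\upsilon$ such that $\upsilon q\bmod2\pi$ lies in the cell has $\mu(E)\ge N^{-r-2}$.

Fix $\upsilon'\in E$. By periodicity, (9) and $P(1)\le2^{k+1}N^{-2}$, we have $|P|\le AN^{-2}$ on $E-\upsilon'$, where $A$ depends only on $B$. Hence

$$\mu\{|P|\le AN^{-2}\}\ge N^{-r-2}.$$

These sets are nested, and $\sum_{N\le N_0}N^3\le N_0^4$ for every $N_0$. Therefore, pointwise on $\mathbb T$,

$$A^2|P|^{-2}\ge\sum_{N\le\sqrt\kappa}N^3\,\mathbf 1\{|P|\le AN^{-2}\}.$$

Integration gives $A^2V(P)\ge\sum_{N\le\sqrt\kappa}N^{1-r}\ge g_r(\kappa)/8$. ∎

## Appendix C: Proof of Lemma 3

Write $p=p_{k,b}$ and $E_u=\{|1-p|\le u\}$. We first show that, for all $u>0$,

$$\mu(E_u\cap\mathcal A)\le C_k\,u\,b^{-k},\qquad\mu(E_u\setminus\mathcal A)\le C_k\,u^{1+k/2}.\tag{10}$$

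Put $\delta=\pi\sqrt{(k+1)u/2}$. If $\delta>1$, both bounds follow from $\mu(\mathcal A)\le b^{-k}$ and $\mu(\mathbb T)=1$. Assume that $\delta\le1$.

Let $y_l\in[-\pi,\pi)$ be the residue of $b^l\upsilon$ modulo $2\pi$. Since $1-\cos y_l\ge2y_l^2/\pi^2$, taking the real part of $1-p$ shows that $|y_l|\le\delta$ on $E_u$. Moreover,

$$by_l-y_{l+1}=2\pi m_l\qquad(0\le l<k)$$

for integers $m_l$ with $|m_l|\le b\delta$.

For a fixed vector $m$, these relations make each $y_l$ an affine function of $\upsilon=y_0$ with slope $b^l$. The constraints $|y_l|\le\delta$ then define a single interval. On it, the derivative of $\operatorname{Im}p=\frac1{k+1}\sum_l\sin y_l$ is at least $b^k/(2k+2)$. The part of the interval where $|\operatorname{Im}p|\le u$ thus has length at most $4(k+1)ub^{-k}$.

A point of $E_u$ lies in $\mathcal A$ exactly when $m=0$. The number of possible nonzero vectors $m$ is zero if $b\delta<1$ and at most $(3b\delta)^k$ otherwise. This proves (10).

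Next, $|P|\ge1/\kappa$ and $|1-p|\le|P|+1/\kappa\le2|P|$. So $\{|P|<u\}$ is empty for $u\le1/\kappa$ and is always contained in $E_{2u}$. For measurable $E$ and $0<\eta\le\infty$,

$$\int_E\big(|P|^{-2}-\eta^{-2}\big)_+d\mu=\int_0^\eta2u^{-3}\,\mu\big(E\cap\{|P|<u\}\big)\,du.$$

Taking $E=\mathcal A$ and $\eta=\infty$ gives the first bound in (3). For $E=\mathbb T\setminus\mathcal A$, the right side is at most

$$C_k\int_{\min\{\eta,1/\kappa\}}^\eta u^{k/2-2}\,du.$$

With $\eta=1$ this gives the second bound in (3), and with $k=3$ it gives (4). ∎

## Appendix D: Proof of Lemma 4

By Lemma 1, we may pass to a subsequence along which $V(P_\nu)$ tends to its lower limit and the coefficients converge to $c_0,\dots,c_k$. Then $\sum_lc_l=\phi$. Under $\mu$, the polynomial $P_\nu$ converges in law to $1-S$, where $S=\sum_lc_lZ_l$. The law of $S$ is rotation invariant, so $S\ne1$ almost surely.

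The first and third bounds of Lemma 1 make $\ln|P_\nu|$ uniformly integrable. Hence

$$0=\lim_\nu\int\ln|P_\nu|\,d\mu=\mathbb E\ln|1-S|=\mathbb E\ln^+|S|.$$

The limit is a version of the Boyd–Lawton theorem on Mahler measures [19], and the last equality is Jensen's formula. It follows that $|S|\le1$ almost surely. By continuity, this holds at every point of the torus, and in particular $|\phi|\le1$.

By Fatou's lemma for convergence in law and by (1),

$$\liminf_\nu V(P_\nu)\ge\mathbb E|1-S|^{-2}=\sum_{N\ge0}\mathbb E\Big|\sum_lc_lZ_l\Big|^{2N}.$$

Each term is a convex and permutation-invariant function of $(c_0,\dots,c_k)$. It therefore does not increase when every $c_l$ is replaced by the mean $\phi/(k+1)$. The resulting sum is $U_k(\phi)$. ∎

## Appendix E: Proof of Lemma 5

We use the following consequence of the $L^2$ case of Nazarov's inequality [20]. There is an absolute constant $A$ such that every polynomial $P$ with $N$ monomials and every measurable $E\subset\mathbb T$ with $\mu(E)\ge1/2$ satisfy

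$$\|P\|_{L^2(\mu)}\le e^{A(N-1)\mu(\mathbb T\setminus E)}\sup_E|P|.$$

Put $y=\ln(2V(P))\ge\ln2$ and $s=\sqrt{ky}$. If $y\ge k$, then $s\ge k$ and Lemma 1 proves the claim.

Otherwise $s\ge y$. Since $\ln|P|$ has mean zero, Jensen's inequality gives

$$\int\ln^+|P|\,d\mu=\int\ln^+\frac1{|P|}\,d\mu\le\frac12\ln\big(1+V(P)\big)\le\frac y2.$$

Thus $E=\{|P|\le e^s\}$ satisfies $\mu(\mathbb T\setminus E)\le y/(2s)\le1/2$. As $N-1\le k+1\le2k$, Nazarov's inequality gives $\|P\|_{L^2(\mu)}\le e^{(A+1)s}$. Finally, $\|P\|_1\le\sqrt{k+2}\,\|P\|_{L^2(\mu)}$ and $\ln(k+2)\le Cs$. ∎
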